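# Stable Matching: Limits of Repair after Changes in Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ and $B$ be stable matching instances on the same $n$ workers and $n$ firms, differing in the lists of $p$ workers and $q$ firms. Gangam, Mai, Raju and Vazirani showed that the existence of a matching stable under both can be decided in polynomial time if $p\le 1$, and in time $O(n^{p+q+2})$ in general. We study how far these results extend when a repair is allowed: does some stable matching of $A$ become stable under $B$ after at most $d$ workers are reassigned?

We prove two lower bounds, both for $p=0$. First, $k$-Clique on $m$ vertices reduces to this problem with $n=2km$ and $d=2k$. Second, for unrestricted $d$, the problem is W[1]-hard in $q$, even if each changed firm only swaps its top two choices. Under the Exponential Time Hypothesis, exponents linear in $d$ and in $q$, respectively, are therefore necessary. They are also sufficient. We give a randomized $2^{\mathrm{poly}(d)}n^{\lfloor d/2\rfloor+O(1)}$-time algorithm for $p\le1$, and a deterministic $O(n^{2(p+q)+2})$-time algorithm for all $p$, $q$ and $d$. For the combined parameter $p+q+d$, we give a randomized fixed-parameter algorithm.

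## 1 Introduction

A stable matching, in the sense of Gale and Shapley [GS62], is computed for one profile of preferences and may lose its stability when that profile changes. A planner who anticipates a change from instance $A$ to instance $B$ would like a *robust* stable matching, one that is stable under both.

Gangam, Mai, Raju and Vazirani [GMRV23] classify such pairs by their *type* $(p,q)$, meaning that at most $p$ workers and $q$ firms change their lists. For type $(1,n)$, they show that the robust stable matchings form a sublattice, are described by an integral linear program, and can be found efficiently. For arbitrary types they give an $O(n^{p+q+2})$-time algorithm.

However, a single swap in a single list can leave no robust stable matching at all. The planner then wants a stable matching of $A$ that needs few reassignments once $B$ takes effect. In this work we show how much of the above theory survives this relaxation.

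### 1.1 Our contributions

Let $\mathcal M_A$ and $\mathcal M_B$ be the sets of stable matchings, and let

$$\delta(A,B)=\min\{|M\setminus N| : M\in\mathcal M_A,\ N\in\mathcal M_B\}.$$

A robust stable matching exists exactly when $\delta(A,B)=0$.

**Question 1.** *Do the results for deciding $\delta(A,B)=0$ extend to deciding $\delta(A,B)\le d$?*

For the polynomial-time result the answer is no, unless P = NP. Our main construction, the *wheel*, has type $(0,n)$ and has exactly $n/2$ closest pairs, each at distance two. It shows that the lattice structure disappears at $d=2$ (Theorem 2). It also gives a linear-size reduction from $k$-Clique with $d=2k$ (Theorem 3), and it rules out compact linear programs for general $d$ (Corollary 4).

The ratio $d/k=2$ has an algorithmic counterpart. For type $(1,n)$ it suffices to guess either the workers who gain from the repair or those who lose, which gives the exponent $\lfloor d/2\rfloor+O(1)$ (Theorem 5).

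The result for few changed agents does extend, with a larger exponent, to every $d$ (Theorem 6). The reason is a counting identity: between any stable matching of $A$ and any stable matching of $B$, the number of *slack pairs* equals the number of changed agents. Once these pairs are fixed, a closest pair is given by two medians. Theorem 7 shows that the exponent must grow linearly under the Exponential Time Hypothesis (ETH).

| Type | $d=0$ [GMRV23] | Parameter | Algorithm for $\delta\le d$ | Lower bound under ETH, with $p=0$ |
|---|---|---|---|---|
| $(1,n)$ | P | $d$ | $2^{\mathrm{poly}(d)}n^{\lfloor d/2\rfloor+O(1)}$ [Thm. 5] | no $F(d)n^{o(d)}$ [Thm. 3] |
| $(p,q)$ | $O(n^{p+q+2})$ | $p+q$ | $O(n^{2(p+q)+2})$ [Thm. 6] | no $F(q)n^{o(q)}$ [Thm. 7] |
| $(p,q)$ | $O(n^{p+q+2})$ | $p+q+d$ | $2^{\mathrm{poly}(p+q+d)}n^{O(1)}$ [Thm. 5] | – |

*Figure 1: Overview. $F$ is any computable function. The algorithms of Theorem 5 are randomized. The lower bounds concern the repair problem, not its special case $d=0$.*

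## 2 Related Work

Robust stable matchings were introduced by Mai and Vazirani [MV18] and developed by Gangam et al. [GMRV22, GMRV23]; see [GMRV26] for a unified account. Miyazaki and Okamoto [MO19] proved that deciding $\delta=0$ is NP-hard when both sides change freely. The quantity $|M\setminus N|$ is the divorce distance of Gonczarowski et al. [GNOR19]. Genc et al. [GSSO17] use it to measure repairs within a single instance.

If $M$ is given, a nearest $N\in\mathcal M_B$ can be found in polynomial time; see Bredereck et al. [BCK+20], whose hardness results concern ties and roommates. Boehmer et al. [BHN22] show that different kinds of change can simulate one another. The switches in Theorem 7 are a simulation of this sort.

The closest earlier work is by Bampis, Escoffier and Youssef [BEY22], who choose both matchings and minimize the number of broken pairs. They allow only arrivals on one side and departures on the other, and prove that an extreme matching of the first lattice is then optimal. Section 4.4 builds on their idea of following preferences along the symmetric difference, and on the median stable matchings of Teo and Sethuraman [TS98]. Faenza, Foussoul and He [FFH25] use minimum cuts to solve a two-stage problem that charges for ranks lost rather than for pairs broken.

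Encoding implications by potential blocking pairs goes back to Irving and Leather [IL86]. Theorem 5 relies on the flow-augmentation technique of Kim et al. [KKPW22, KKPW23]. It also uses two standard devices, shifting [HM85] and random separation [CCC06].

## 3 Preliminaries

### 3.1 Stable matchings and rotations

All lists are strict and complete, and all matchings are perfect. We write $f>_w f'$ if $w$ prefers $f$ to $f'$, with a superscript for the instance when needed. Rank 1 is best. A pair *blocks* a matching if both members prefer each other to their partners, and a matching with no blocking pair is *stable*. The stable matchings form a lattice when ordered by the workers' preferences. A *stable pair* is a pair that belongs to some stable matching.

**Lemma 1** ([GI89, Section 1.3]). *Let $(w,f)$ be a stable pair, and let $M$ be a stable matching of the same instance that does not contain it. Then exactly one of $M(w)>_w f$ and $M(f)>_f w$ holds.*

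A *threshold* is a statement "the partner of worker $w$ has rank at least $i$" or "the partner of firm $f$ has rank less than $i$", where $1\le i\le n+1$. In a digraph with distinguished vertices $\mathsf s$ and $\mathsf t$, a vertex set is *closed* if it contains $\mathsf s$, omits $\mathsf t$, and has no leaving arc.

**Lemma 2** ([IL86], [GI89, Chapters 2 and 3]). *For an instance $A$, one can build in $O(n^2)$ time a digraph $G_A$ whose closed sets correspond bijectively to the stable matchings. Every threshold is a vertex, and it lies in a closed set exactly when it is true of the corresponding matching.*

This is the sparse rotation digraph, with arcs directed towards predecessors. Each threshold is always true, always false, or true exactly when one particular rotation has been eliminated. We join it by two opposite arcs to $\mathsf s$, to $\mathsf t$, or to that rotation, respectively.

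### 3.2 Repairable stable matchings

For $(M,N)\in\mathcal M_A\times\mathcal M_B$, an agent *stays* if it has the same partner in both matchings, and *moves* otherwise. Exactly $|M\setminus N|$ workers move, and equally many firms.

**Definition 1.** A matching $M\in\mathcal M_A$ is *$d$-repairable* if $|M\setminus N|\le d$ for some $N\in\mathcal M_B$. We write $\mathcal R_d$ for the set of these matchings.

Two perfect matchings cannot differ at just one worker, so $\mathcal R_0=\mathcal R_1=\mathcal M_A\cap\mathcal M_B$.

### 3.3 Instances built from blocks

Our constructions specify only an initial segment of each list, in such a way that $w$ *lists* $f$ if and only if $f$ lists $w$. The remaining agents are appended in a fixed order, the same in $A$ and $B$. A matching of listed pairs can be blocked only by a listed pair.

**Lemma 3.** *Partition the agents into an ordered sequence of blocks, each with equally many workers and firms. Suppose that no worker lists a firm of an earlier block, and that some stable matching consists of listed pairs. Then every stable matching consists of listed pairs inside blocks.*

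*Proof.* Both members of an unlisted pair prefer the given stable matching, so that pair is not stable, by Lemma 1. In any stable matching, the workers of the last block must therefore fill the firms of that block. Proceed backwards through the blocks. ∎

### 3.4 Bundled cuts

Consider a directed multigraph $G$ with vertices $\mathsf s,\mathsf t$ and disjoint sets of arcs called *bundles*, none containing two copies of the same arc. Arcs outside all bundles are *crisp*.

**Theorem 1** ([KKPW22, KKPW23]; see [KMP+22, Theorem 2.2]). *Suppose each bundle has at most $c$ arcs. Suppose also that, for any two arcs of a bundle, a crisp path leads from an endpoint of one to an endpoint of the other. A randomized algorithm decides in time $2^{\mathrm{poly}(c+d)}|G|^{O(1)}$ whether deleting at most $d$ bundles can destroy all $\mathsf s$–$\mathsf t$ paths.*

Throughout, randomized algorithms never accept a no-instance, and they accept a yes-instance with probability at least $1/2$.

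## 4 Results

Section 4.1 introduces the wheel, and Section 4.2 derives lower bounds from it. Section 4.3 gives the algorithms for small $d$. Sections 4.4 and 4.5 give the algorithm and the lower bound for few changed agents. Statements marked † are proved in the appendices.

### 4.1 Lattice structure

Let $m\ge3$. The *wheel* has workers $a_t,b_t$ for $t\in\mathbb Z_m$ and firms $f_c$ for $c\in\mathbb Z_{2m}$. In both instances the workers list

$$a_t:\ f_{2t},f_{2t+1},\dots,f_{2t+m},\qquad\qquad b_t:\ f_{2t},f_{2t-1},\dots,f_{2t-m}.$$

The pairs $(a_t,f_{2t+\ell})$ and $(b_t,f_{2t-\ell})$ have *level* $\ell$, for $0\le\ell\le m$. Exactly two workers list $f_{2t+\ell}$ at level $\ell$, namely $a_t$ and $b_{t+\ell}$. We call them *rivals* at that firm. Firms prefer higher levels. Between rivals, they prefer the $a$-worker in $A$ and the $b$-worker in $B$.

| Worker | List | Firm | List in $A$ |
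|---|---|---|---|
| $a_0$ | $f_0\ f_1\ f_2\ f_3$ | $f_0$ | $(a_2\ b_1)\ (a_0\ b_0)$ |
| $a_1$ | $f_2\ f_3\ f_4\ f_5$ | $f_1$ | $(a_2\ b_2)\ (a_0\ b_1)$ |
| $a_2$ | $f_4\ f_5\ f_0\ f_1$ | $f_2$ | $(a_0\ b_2)\ (a_1\ b_1)$ |
| $b_0$ | $f_0\ f_5\ f_4\ f_3$ | $f_3$ | $(a_0\ b_0)\ (a_1\ b_2)$ |
| $b_1$ | $f_2\ f_1\ f_0\ f_5$ | $f_4$ | $(a_1\ b_0)\ (a_2\ b_2)$ |
| $b_2$ | $f_4\ f_3\ f_2\ f_1$ | $f_5$ | $(a_1\ b_1)\ (a_2\ b_0)$ |

*Figure 2: The wheel for $m=3$. Reversing each parenthesized pair gives $B$.*

For $r\in\mathbb Z_m$, define

$$K_r=\{(a_{r-\ell},f_{2r-\ell}),\ (b_{r+\ell},f_{2r+\ell}) : 1\le\ell\le m-1\},$$

$$M_r=K_r\cup\{(a_r,f_{2r}),(b_r,f_{2r+m})\},\qquad N_r=K_r\cup\{(b_r,f_{2r}),(a_r,f_{2r+m})\}.$$

In both matchings, $f_c$ is matched at a level equal to the cyclic distance between $c$ and $2r$ in $\mathbb Z_{2m}$.

**Lemma 4.** *$M_r$ is stable under $A$, and $N_r$ is stable under $B$.*

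*Proof.* A worker matched at level $\ell$ is $a_{r-\ell}$ or $b_{r+\ell}$. The firm it lists at a level $\ell'<\ell$ is $f_{2r-(2\ell-\ell')}$ or $f_{2r+(2\ell-\ell')}$, respectively. That firm is matched at level

$$\min\{2\ell-\ell',\ 2m-2\ell+\ell'\}.$$

If $\ell<m$, this exceeds $\ell'$, so the pair does not block. If $\ell=m$, it equals $\ell'$, so the firm holds the worker's rival. The only worker at level $m$ is $b_r$ in $M_r$ and $a_r$ in $N_r$. In the respective instance, this worker is ranked below its rivals. ∎

**Lemma 5.** *If $M\in\mathcal M_A$, $N\in\mathcal M_B$ and $|M\setminus N|\le2$, then $(M,N)=(M_r,N_r)$ for some $r$. In particular, $\delta(A,B)=2$.*

*Proof.* By Lemmas 3 and 4, $M$ and $N$ consist of listed pairs. Let $a=a_t$ and $b=b_{t+\ell}$ be rivals at level $\ell$ of firm $f$. Then:

1. If $(b,f)\in M$, then $M(a)>_a f$. Hence $\ell\ne0$.
2. If $(a,f)\in N$, then $N(b)>_b f$. Hence $\ell\ne0$.
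3. If $(a,f)\in M$ and $\ell\ge1$, then $f>_b M(b)$. Hence $\ell\ne m$.
4. If $(b,f)\in N$ and $\ell\ge1$, then $f>_a N(a)$. Hence $\ell\ne m$.

Statements 1 and 2 follow from stability. Statements 3 and 4 follow from Lemma 1, because for $\ell\ge1$ we have $(b,f)\in M_t$ and $(a,f)\in N_{t+\ell}$. Combining 2 with 3, and 1 with 4, we obtain the following: *if a worker stays at a firm, then its level is in $\{1,\dots,m-1\}$ and its rival at that firm moves.*

Since $m\ge3$, some $a$-worker and some $b$-worker stay. So the moving workers are exactly one $a_r$ and one $b_s$. Every staying $a_t$ has rival $b_s$, so its level is congruent to $s-t$ modulo $m$. This is impossible for $t=s$, and therefore $s=r$. Likewise, every staying $b_t$ has level congruent to $t-r$. Thus $K_r\subseteq M\cap N$. Finally, statements 1 and 2 exclude $(b_r,f_{2r})$ from $M$ and $(a_r,f_{2r})$ from $N$. ∎

We now connect $k$ wheels, distinguished by superscripts. A *conflict* is a tuple $(i,r,j,s)$ with $1\le i<j\le k$ and $r,s\in\mathbb Z_m$. Given a set of conflicts, call $\phi\in\mathbb Z_m^k$ *feasible* if no conflict has both $\phi_i=r$ and $\phi_j=s$.

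For each conflict, add the listed pair $(b^i_r,f^j_{2s})$ to both instances:

- The worker ranks the firm between its levels $m-1$ and $m$.
- The firm ranks the worker below all workers of positive level and above its two workers of level 0.

Entries in the same gap are ordered in a fixed way. The result has type $(0,n)$ with $n=2km$. Put $M_\phi=\bigcup_i M^i_{\phi_i}$ and $N_\phi=\bigcup_i N^i_{\phi_i}$.

**Lemma 6.** *The pairs $(M,N)\in\mathcal M_A\times\mathcal M_B$ with $|M\setminus N|\le2k$ are exactly the pairs $(M_\phi,N_\phi)$ with $\phi$ feasible.*

*Proof.* Consider a matching of listed pairs inside wheels. An added pair $(b^i_r,f^j_{2s})$ blocks it exactly when the worker is at level $m$ and the firm is at level 0. By Lemma 4, every $N_\phi$ is therefore stable under $B$, and $M_\phi$ is stable under $A$ exactly when $\phi$ is feasible.

The matching formed by all pairs $(a^i_t,f^i_{2t})$ and $(b^i_t,f^i_{2t-1})$ is stable under $A$. Indeed, $a_t^i$ has its first choice, and $b^i_t$ would only prefer $f^i_{2t}$, which prefers $a^i_t$. So Lemma 3 applies to both instances, and every stable matching is a union of stable matchings of the wheels.

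By Lemma 5, at least two workers move in each wheel. A total of at most $2k$ forces exactly two in each, and Lemma 5 then gives the stated form. ∎

**Theorem 2.** *Let $d\ge2$ be even, and let $n\ge3d$ be a multiple of $d$. There are instances of type $(0,n)$ for which $\mathcal R_d$ is an antichain of size $(n/d)^{d/2}$ in the lattice of $A$. In particular, $\mathcal R_d$ is not a union of fewer than $(n/d)^{d/2}$ sublattices.*

*Proof.* Take $k=d/2$, $m=n/d$ and no conflicts. By Lemma 6, $\mathcal R_d$ consists of the $m^k$ matchings $M_\phi$. They all have the same sum of levels, so no two are comparable. A sublattice contained in an antichain has at most one element. ∎

### 4.2 Hardness and the polytope when one side changes

**Theorem 3.** *Given $k$ and a graph $H$ on $m\ge3$ vertices, one can construct in $O(n^2)$ time instances of type $(0,n)$, with $n=2km$, such that $\delta(A,B)\le2k$ if and only if $H$ has a $k$-clique.*

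*Hence, for type $(0,n)$, deciding $\delta(A,B)\le d$ is NP-complete and W[1]-hard in $d$. Under ETH, it has no $F(d)n^{o(d)}$-time algorithm.*

*Proof.* Identify the vertices with $\mathbb Z_m$. For all $i<j$, include the conflict $(i,r,j,s)$ whenever $r$ and $s$ are equal or nonadjacent. The feasible vectors are the ordered $k$-cliques, so Lemma 6 gives the equivalence. Membership in NP is immediate. The remaining claims follow from the corresponding facts for Clique; for the ETH bound, see [CHKX06]. ∎

The *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it. For type $(1,n)$, the linear program of [GMRV23] describes the convex hull of $\mathcal R_0$ with $O(n^2)$ inequalities.

**Corollary 4.** *For infinitely many $n$, there are instances of type $(0,n)$ for which the convex hull of the incidence vectors of $\mathcal R_{n/3}$ has extension complexity $2^{\Omega(n/\log n)}$.*

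*Proof.* Göös, Jain and Watson [GJW18] give $k$-vertex graphs $H$ whose independent set polytopes have extension complexity $2^{\Omega(k/\log k)}$. Take $m=3$, so that $n=6k$, and include the conflict $(i,0,j,0)$ for each edge $ij$ with $i<j$. Then $\phi$ is feasible exactly when $\{i:\phi_i=0\}$ is independent. Also, $(a^i_0,f^i_0)\in M_\phi$ exactly when $\phi_i=0$. By Lemma 6, projecting onto these $k$ coordinates gives the independent set polytope of $H$. ∎

### 4.3 Algorithms for small repairs

**Theorem 5.**† *There are randomized algorithms that decide whether $\delta(A,B)\le d$:*

*(a) in time $2^{\mathrm{poly}(d)}n^{\lfloor d/2\rfloor+O(1)}$ for type $(1,n)$;*

*(b) in time $2^{\mathrm{poly}(p+q+d)}n^{O(1)}$ for type $(p,q)$.*

In the wheel, one worker falls from the top of its listed firms to the bottom while another rises from the bottom to the top. Both are needed for hardness. If the rising workers are known, we can discard potential common pairs until each falling worker passes only a few of those that remain. The problem then becomes a bundled cut with small bundles.

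By Theorem 3, replacing $\lfloor d/2\rfloor$ with $cd$ in part (a) would solve $k$-Clique in time $m^{2ck+O(1)}$ for fixed $k$. So the coefficient $1/2$ is optimal for combinatorial algorithms under the combinatorial $k$-Clique hypothesis (see [ABV18]). This does not exclude a speed-up by fast matrix multiplication.

### 4.4 A closest pair algorithm for the general case

Let $S$ be the set of agents whose lists differ, so $|S|\le p+q$, and let $U$ be the set of all other agents. Split each $s\in S$ into copies $s^A$ and $s^B$. Regard $A$ as an instance on $U\cup S^A$ and $B$ as an instance on $U\cup S^B$. Absent copies are assigned a symbol $*$: for $M\in\mathcal M_A$ and $N\in\mathcal M_B$, set $M(s^B)=N(s^A)=*$.

Every agent now has a single order:

- An agent in $U$ uses its original list, with each $s\in S$ replaced by $s^A,s^B$, consecutively and in that order.
- A copy ranks $*$ first, followed by its list in its own instance.

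Let $e=\{v,v'\}$ be a worker–firm pair of either instance, and let $X\in\mathcal M_A\cup\mathcal M_B$. Then

$$v'>_v X(v)\quad\text{and}\quad v>_{v'}X(v')\quad\text{cannot both hold.}\tag{1}$$

If both agents belong to the instance of $X$, this is stability. Otherwise one of them is assigned $*$.

Call $e$ *slack for $X$* if $X(v)>_v v'$ and $X(v')>_{v'}v$. The *signature* of $(M,N)$ is $(P,Q)$, where $P$ is the set of pairs of $M$ that are slack for $N$, and $Q$ is the set of pairs of $N$ that are slack for $M$.

**Lemma 7.** *Every signature satisfies $|P|+|Q|=|S|$.*

*Proof.* In the graph $M\triangle N$ on the split agents, the $2|S|$ copies have degree one. Every other agent has degree zero or two. If $r$ agents have degree two, there are $r+|S|$ edges. Let each of these $r$ agents mark the better of its two edges. By (1), no edge is marked twice, so exactly $|S|$ edges are unmarked. Since copies prefer $*$, the unmarked edges are exactly those in $P\cup Q$. ∎

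Fix a set $P$ of pairs of $A$ and a set $Q$ of pairs of $B$ with $|P|+|Q|=|S|$. Define

$$I=\{M\in\mathcal M_A : P\subseteq M,\text{ and every pair in }Q\text{ is slack for }M\},$$

$$J=\{N\in\mathcal M_B : Q\subseteq N,\text{ and every pair in }P\text{ is slack for }N\}.$$

Lemma 7 leaves no room for further slack pairs. Hence $(M,N)$ has signature $(P,Q)$ if and only if it belongs to $I\times J$.

The conditions defining $I$ are bounds on the ranks of individual agents' partners, so they prescribe the truth values of certain thresholds. By Lemma 2, forward and backward reachability in $G_A$ either show that $I$ is empty or find its extreme elements $M^0,M^1$. This takes $O(n^2)$ time. In every $M\in I$, each agent's partner lies weakly between its partners in $M^0$ and $M^1$. Define $N^0,N^1$ in the same way for $J$.

Assume both sets are nonempty. Write $\operatorname{med}(X,Y,Z)$ for the map that assigns to each agent $v$ the median of $X(v),Y(v),Z(v)$ in its order.

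**Lemma 8.** *If $N\in J$, then $\operatorname{med}(M^0,M^1,N)\in I$. Symmetrically, if $M\in I$, then $\operatorname{med}(N^0,N^1,M)\in J$.*

*Proof.* Let $M'=\operatorname{med}(M^0,M^1,N)$. It assigns $*$ exactly to the agents of $S^B$. Suppose $M'(v)=v'\ne*$, so that $e=\{v,v'\}$ belongs to $M^0\cup M^1\cup N$. We show that $M'(v')=v$.

If $e\in P$, this holds because $e\in M^0\cap M^1$. We cannot have $e\in Q$, since then both $M^0(v)$ and $M^1(v)$ would be better than the median $v'$.

In the remaining case, $e$ is slack for none of the three matchings:

- If $e\in M^i$, it is not slack for $M^{1-i}$, by Lemma 1. It is not slack for $N$, because $(M^i,N)$ has signature $(P,Q)$ and $e\notin P$.
- If $e\in N$, it is not slack for either $M^i$, because $(M^i,N)$ has signature $(P,Q)$ and $e\notin Q$.

Let $\sigma_v(X)$ be $1$, $0$ or $-1$ according as $X(v)$ is better than, equal to, or worse than $v'$. Define $\sigma_{v'}(X)$ likewise. By (1) and the absence of slackness, $\sigma_{v'}(X)=-\sigma_v(X)$ for each of the three matchings. The median sign at $v$ is zero, so the median sign at $v'$ is zero. Thus $M'(v')=v$, and $M'$ is a perfect matching of $A$.

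If a pair blocked $M'$, each member would prefer the other to its assignment in at least two of $M^0,M^1,N$. One of the three would then violate (1). So $M'$ is stable. Finally, each agent's partner in $M'$ lies between its partners in $M^0$ and $M^1$, so $M'$ obeys the bounds defining $I$. ∎

> **Algorithm 1: ClosestPair$(A,B)$**
>
> 1. For each $(P,Q)$ with $|P|+|Q|=|S|$:
>    - Compute $M^0,M^1,N^0,N^1$. Skip this choice if $I$ or $J$ is empty.
>    - Set $\hat M=\operatorname{med}(M^0,M^1,N^0)$ and $\hat N=\operatorname{med}(N^0,N^1,\hat M)$.
>    - Merge the two copies of each changed agent, and record $(\hat M,\hat N)$.
> 2. Return a recorded pair that minimizes $|\hat M\setminus\hat N|$.

**Theorem 6.** *For instances of type $(p,q)$, Algorithm 1 runs in $O(n^{2(p+q)+2})$ time and records at most $2n^{2(p+q)}$ elements of $\mathcal M_A\times\mathcal M_B$. For every $(M,N)\in\mathcal M_A\times\mathcal M_B$, there is a recorded pair in which all agents that stay in $(M,N)$ also stay. In particular, the output attains $\delta(A,B)$.*

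*Proof.* There are $\binom{2n^2}{|S|}\le2n^{2|S|}$ choices of $(P,Q)$, and each takes $O(n^2)$ time. By Lemma 8, $(\hat M,\hat N)\in I\times J$.

Given $(M,N)$, consider the iteration for its signature. For $u\in U$, the partner $\hat M(u)$ is the point nearest to $N^0(u)$ in the interval of $u$'s order spanned by $M^0(u)$ and $M^1(u)$. That interval contains $M(u)$. Therefore

$$\hat M(u)\text{ lies weakly between }N^0(u)\text{ and }M(u).\tag{2}$$

Take a pair common to $M$ and $N$ before splitting. We show that both of its members stay in $(\hat M,\hat N)$.

1. *Both members are unchanged.* For either member $u$ we have $M(u)=N(u)$. By (2), $\hat M(u)$ lies between $N^0(u)$ and $N^1(u)$. Hence $\hat N(u)=\hat M(u)$.
2. *The members are $u\in U$ and $s\in S$.* Then $M(u)=s^A$ and $N(u)=s^B$, so $\{u,s^B\}\in Q$. Thus $N^0(u)=\hat N(u)=s^B$. The copies are consecutive in $u$'s order and $s^B$ is absent from $A$, so (2) gives $\hat M(u)=s^A$.
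3. *Both members are changed.* The pair of $A$-copies belongs to $P\subseteq\hat M$, and the pair of $B$-copies belongs to $Q\subseteq\hat N$. ∎

The recorded pairs thus contain an optimum for every monotone cost on the set of moving agents.

### 4.5 A lower bound for few changed agents

The wheel changes the list of every firm. When $d$ is unrestricted, a few adjacent swaps already suffice for hardness.

**Theorem 7.**† *Given $k\ge2$ and a graph $H$ on $m$ vertices, one can construct in polynomial time an integer $d$ and instances $A,B$ with $n=O(k^3m^2)$ such that:*

- *$B$ is obtained from $A$ by letting $2k$ firms swap their top two choices;*
- *$\delta(A,B)\le d$ if and only if $H$ has a $k$-clique.*

*Hence, for type $(0,q)$ and unrestricted $d$, deciding $\delta(A,B)\le d$ is W[1]-hard in $q$. Under ETH, it has no $F(q)n^{o(q)}$-time algorithm.*

**Remark (Open Problem).** Theorems 6 and 7 determine the exponent only up to a constant factor. Can $\delta(A,B)$ be computed in time $n^{p+q+O(1)}$?

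**Remark (Open Problem).** For type $(1,n)$, can fast matrix multiplication lower the coefficient $1/2$ in Theorem 5(a)?

## Appendix A: Omitted Proofs

### A.1 Rings

Let $h>m$ and $\ell_0\in\{0,1\}$. A *ring* of size $h$ with levels $\ell_0,\dots,m$ is the familiar cyclic instance on workers $u_c$ and firms $v_c$, for $c\in\mathbb Z_h$. Its listed pairs are $(u_c,v_{c+\ell})$, of level $\ell$, for $\ell_0\le\ell\le m$. Workers prefer lower levels and firms prefer higher levels.

**Lemma 9.** *The stable matchings of a ring are exactly the matchings consisting of all pairs of one level.*

*Proof.* These matchings are stable, since a blocking pair would need both a lower and a higher level. So every listed pair is stable, and by Lemma 3 no other pair is.

In a stable matching, let $\lambda(a)$ be the level at which agent $a$ is matched. By Lemma 1, $\lambda(u_c)-\ell$ and $\lambda(v_{c+\ell})-\ell$ have the same sign. For $\ell_0<\ell\le m$, apply this to $(u_c,v_{c+\ell})$ and to the level-$(\ell-1)$ pair $(u_{c+1},v_{c+\ell})$. We get

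$$\lambda(u_c)\ge\ell\iff\lambda(v_{c+\ell})\ge\ell\iff\lambda(u_{c+1})\ge\ell.$$

Hence all workers have the same level. ∎

### A.2 Proof of Theorem 7

**Encoding the graph.** Let the vertices of $H$ be $1,\dots,m$. Put $\chi(r,s)=0$ if $r$ and $s$ are adjacent, and $\chi(r,s)=1$ otherwise, including when $r=s$. The function

$$g(r,s)=m+r-s+\chi(r,s)$$

takes values in $\{1,\dots,2m\}$. It is nondecreasing in $r$ and nonincreasing in $s$. For $1\le t\le2m$, let $\beta_t(s)=|\{r:g(r,s)<t\}|$. Then $\beta_t$ is nondecreasing, and

$$r>\beta_t(s)\iff g(r,s)\ge t.\tag{3}$$

Set $d=5k+(m+1)mk(k-1)$, and note that $d>m$.

**Selectors.** For each $i\in\{1,\dots,k\}$, take a ring $R_i$ of size $d$ with levels $1,\dots,m$. Its agents $u_0$ and $v_0$ do not list each other. Replace $u_0$ by twins $w_i^A,w_i^B$, and replace $v_0$ by twins $f_i^A,f_i^B$. Twins inherit the list of the agent they replace, and take its place, consecutively, on other lists. All twins are present in both instances.

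**Tests.** For each ordered pair $i\ne j$ and each $t\in\{1,\dots,2m\}$, take a ring $T_{ijt}$ of size $m+1$ with levels $0,\dots,m$. Writing $u_c,v_c$ for its agents, add the following listed pairs:

- For $r=1,\dots,m$, add $(w_i^A,v_r)$. The worker places it in the gap just above its level-$r$ firm. The firm places it between its levels $r$ and $r-1$.
- For $s=1,\dots,m$, add $(u_s,f_j^B)$. The worker places it in the gap just below its level-$\beta_t(s)$ firm. The firm places it in the gap just above its level-$s$ worker.

Entries in the same gap are ordered in a fixed way.

**Switches.** For each $i$, add firms $e_i,e_i'$ and workers $z_i^A,z_i^B$. Both $w_i^A$ and $w_i^B$ put $e_i$ first. For $X\in\{A,B\}$, worker $z_i^X$ lists $e_i'$ and then $f_i^X$, and firm $f_i^X$ puts $z_i^X$ first. The only lists that differ between the instances are these:

| Firm | List in $A$ | List in $B$ |
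|---|---|---|
| $e_i$ | $w_i^B,\ w_i^A$ | $w_i^A,\ w_i^B$ |
| $e_i'$ | $z_i^A,\ z_i^B$ | $z_i^B,\ z_i^A$ |

Each side has $n=k(d+3)+2m(m+1)k(k-1)=O(k^3m^2)$ agents.

**The stable matchings of $A$.** The pairs $(w_i^B,e_i)$ and $(z_i^A,e_i')$ are mutual first choices, so every stable matching contains them. It must then contain $(z_i^B,f_i^B)$ as well. Once these pairs are matched, none of their agents can block, so we may delete them.

What remains is the rings, together with the added pairs of the first kind. For a matching with one level per ring, the pair $(w_i^A,v_r)$ blocks exactly when $R_i$ has level at least $r$ and $T_{ijt}$ has level less than $r$. In particular, putting every test at level $m$ gives a stable matching of listed pairs.

Apply Lemma 3 with the selectors ordered before the tests, and then Lemma 9. The stable matchings of $A$ are obtained by choosing any level $x_i$ for each $R_i$ and, independently for each $T_{ijt}$, any level at least $x_i$.

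**The stable matchings of $B$.** Symmetrically, the pairs $(w_i^A,e_i)$, $(z_i^B,e_i')$ and $(z_i^A,f_i^A)$ are forced and can be deleted. Only added pairs of the second kind remain. The pair $(u_s,f_j^B)$ blocks exactly when $T_{ijt}$ has level greater than $\beta_t(s)$ and $R_j$ has level at most $s$. Putting every test at level 0 gives a stable matching of listed pairs.

Apply Lemma 3 with the tests ordered first, then Lemma 9, and recall that $\beta_t$ is nondecreasing. The stable matchings of $B$ are obtained by choosing any level $y_j$ for each $R_j$ and, independently for each $T_{ijt}$, any level at most $\beta_t(y_j)$.

**Counting the moving workers.** The four workers $w_i^A,w_i^B,z_i^A,z_i^B$ always move. If $x_i\ne y_i$, so do the other $d-1$ workers of $R_i$, which exceeds the budget. We may therefore assume $x=y$. Then exactly one further worker moves in each selector, from $f_i^A$ to $f_i^B$. This accounts for $5k$ workers.

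Test $T_{ijt}$ can have the same level in both matchings exactly when $x_i\le\beta_t(x_j)$. Otherwise all of its $m+1$ workers move. By (3), the latter happens for exactly $g(x_i,x_j)$ values of $t$. The least number of moving workers for a given $x$ is thus

$$5k+(m+1)\sum_{i\ne j}g(x_i,x_j)=d+(m+1)\sum_{i\ne j}\chi(x_i,x_j),$$

because the terms $x_i-x_j$ cancel over ordered pairs. This is at most $d$ exactly when $x_1,\dots,x_k$ form a $k$-clique. The complexity claims follow as in Theorem 3. ∎

## Appendix B: Proofs of Correctness of the Algorithms for Small Repairs

### B.1 Reduction to bundled cuts

Form $G$ from $G_A$ and $G_B$ by identifying the two vertices $\mathsf s$ and the two vertices $\mathsf t$. Its closed sets correspond to the pairs $(M,N)\in\mathcal M_A\times\mathcal M_B$. Let $x_w$ be the rank of $M(w)$ under $A$, and let $y_w$ be the rank of $N(w)$ under $B$. Write $[x_w\ge i]$ and $[y_w\ge i]$ for the threshold vertices.

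Two kinds of *restriction* can be imposed by adding arcs:

- To require $M(w)\in X$ for a set $X$ of firms, add $[x_w\ge i]\to[x_w\ge i+1]$ for every rank $i$ of a firm outside $X$. The same works for $N$. In particular, we can *pin* a worker to one firm in both matchings.
- To require that an unchanged firm stays, join its corresponding thresholds in $G_A$ and $G_B$ by opposite arcs.

Let $Z$ be a set of workers containing all changed workers. For each $w\notin Z$, let $C_w$ be a set of *candidate* firms. Call $(M,N)$ *$\tau$-tame* if the following hold for every $w\notin Z$:

- If $w$ stays, its partner belongs to $C_w$.
- If $w$ moves, at most $\tau$ firms of $C_w$ lie strictly between $M(w)$ and $N(w)$ on its list.

**Lemma 10.** *Given restrictions, $Z$, the sets $C_w$ and integers $\tau,d'\ge0$, call $(M,N)$ admissible if it obeys the restrictions and at most $d'$ workers outside $Z$ move. There is a randomized test, running in time $2^{\mathrm{poly}(\tau+d')}n^{O(1)}$, that accepts only if an admissible pair exists. It accepts with probability at least $1/2$ if a $\tau$-tame admissible pair exists.*

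*Proof.* All arcs introduced so far are crisp. For $w\notin Z$, let $c_1<\dots<c_h$ be the ranks of its candidates, and put $c_0=0$ and $c_{h+1}=n+1$. For each $j\in\{0,\dots,h\}$, add two arcs of *index* $j$:

$$[x_w\ge c_j+1]\to[y_w\ge c_{j+1}],\qquad [y_w\ge c_j+1]\to[x_w\ge c_{j+1}].$$

Say that $(M,N)$ *violates* index $j$ if one of these arcs leaves the vertex set representing $(M,N)$. This happens exactly when

$$\max(x_w,y_w)>c_j\quad\text{and}\quad\min(x_w,y_w)<c_{j+1}.$$

If $w$ stays at a candidate, no index is violated. Conversely, suppose no index is violated, and take the largest $j$ with $c_j<\max(x_w,y_w)$. Then $\max(x_w,y_w)\le c_{j+1}\le\min(x_w,y_w)$, so $w$ stays. If $w$ moves, the violated indices are consecutive, and their number is one more than the number of candidates strictly between its two partners.

Let $L=\tau d'+1$. For each offset $\theta\in\{0,\dots,L-1\}$, group each worker's new arcs into bundles according to $\lfloor(j+\theta)/L\rfloor$. Every bundle has at most $2L$ arcs. Each arc in a bundle of $w$ has an endpoint on the path

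$$[x_w\ge n+1]\to\dots\to[x_w\ge1].$$

We add the arcs of this path as crisp arcs, which changes no closed set. Theorem 1 now applies. Run it with budget $d'$ for every offset, and accept if any run accepts.

Suppose that deleting at most $d'$ bundles separates $\mathsf s$ from $\mathsf t$. The vertices still reachable from $\mathsf s$ represent a pair $(M,N)$ that obeys the restrictions. A worker outside $Z$ with no deleted bundle violates no index, and so stays. Hence the pair is admissible.

Conversely, take a $\tau$-tame admissible pair. Each moving worker outside $Z$ has at most $\tau$ pairs of consecutive violated indices. Each such pair is split between two bundles by exactly one offset. Since $L>\tau d'$, some offset splits none. For that offset, all arcs leaving the vertex set of $(M,N)$ lie in at most $d'$ bundles. ∎

### B.2 Proof of Theorem 5(a)

Let $w_1$ be the only worker whose list may change. Any other moving worker *gains* if it prefers $N$, and *loses* if it prefers $M$. We run the algorithm on both $(A,B)$ and $(B,A)$. So if a pair with $|M\setminus N|\le d$ exists, we may assume that at most $\lfloor d/2\rfloor$ workers gain.

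Try every set $Y$ of at most $\lfloor d/2\rfloor$ workers other than $w_1$, and put $Z=Y\cup\{w_1\}$. For each $Y$, try the following $n+1$ options, skipping those with $d'<0$:

- Pin $w_1$ to one of the $n$ firms, and set $d'=d-|Y|$.
- Leave $w_1$ unrestricted, and set $d'=d-|Y|-1$.

For $w\notin Z$, let $C_w$ consist of the firms $f$ such that $(w,f)$ is a stable pair in both instances and no worker $w'\notin Z$ satisfies

$$(w',f)\text{ is a stable pair of }A,\qquad w>_f^A w',\qquad w'>_f^B w.\tag{4}$$

These sets are computable in polynomial time by Lemma 2. Apply Lemma 10 with $\tau=d+1$. There are $O(n^{\lfloor d/2\rfloor+1})$ calls, which gives the stated running time. By the choice of $d'$, any acceptance implies $\delta(A,B)\le d$.

Now take $(M,N)$ as above. Consider the call in which $Y$ is its set of gaining workers and $w_1$ is pinned to its partner exactly if it stays. The pair is admissible. It remains to show that it is $\tau$-tame.

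Suppose $w\notin Z$ stays at $f$. Then $(w,f)$ is stable in both instances. If some $w'\notin Z$ satisfied (4), Lemma 1 would give $f>_{w'}M(w')$, and the stability of $N$ would give $N(w')>_{w'}f$. So $w'$ would gain, contrary to $w'\notin Z$. Hence $f\in C_w$.

Suppose $w\notin Z$ moves. Then it loses. Let $f\in C_w$ satisfy $M(w)>_w f>_w N(w)$. Lemma 1 gives $w>_f^A M(f)$, and the stability of $N$ gives $N(f)>_f^B w$. If $f$ stays, its partner $w'$ satisfies (4), so $w'\in Z$. As all workers of $Y$ move, $w'=w_1$. Thus $f$ is either one of the at most $d$ moving firms or the partner of $w_1$. There are at most $d+1$ such firms. ∎

### B.3 Proof of Theorem 5(b)

Let $Z$ be the set of changed workers. For $w\notin Z$, let $C_w$ consist of all firms $f$ for which $(w,f)$ is a stable pair in both instances.

Every $(M,N)$ with $|M\setminus N|\le d$ is $(d+q)$-tame. The condition on staying workers is immediate. If $f\in C_w$ lies strictly between $M(w)$ and $N(w)$, then Lemma 1 shows that exactly one of $w>_f^A M(f)$ and $w>_f^B N(f)$ holds. So $f$ either moves or has a changed list.

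Choose a uniformly random subset $X$ of the unchanged firms, and require every firm in $X$ to stay. Try all ways of giving each changed worker $w$ one of the following at most $q+2$ options:

- Leave $w$ unrestricted.
- Pin $w$ to a changed firm.
- Require $M(w)\in X$.

Under the last two options, $w$ stays in every pair that obeys the restrictions. Let $d'$ be $d$ minus the number of unrestricted changed workers. If $d'\ge0$, apply Lemma 10 with $\tau=d+q$. Any acceptance implies $\delta(A,B)\le d$.

Conversely, fix $(M,N)$ with $|M\setminus N|\le d$. With probability at least $2^{-(p+d)}$, the set $X$ contains no moving firm and contains every unchanged firm whose partner is a staying changed worker. In that event, some choice of options leaves exactly the moving changed workers unrestricted and makes $(M,N)$ admissible. The test then accepts with probability at least $1/2$. Repeating the procedure $2^{p+d+2}$ times gives success probability at least $1/2$ within the stated running time. ∎
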